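\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\op}{\overline{p}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\hemreg}{hemreg}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
\textbf{ON UNIVERSAL SUBREGULARITY OF MAPPINGS.\\ APPLICATIONS TO VARIATIONAL SYSTEMS}
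\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We determine the continuous maps $f$ for which the constraint $f(x)\in C$ is metrically subregular for every set $C$ containing the reference value. For maps from $\R^n$ to $\R^m$ that are not constant near the reference point, this property implies hemiregularity exactly when $m\geq2$, and metric regularity exactly when $m\geq2$ and $n\leq2$. The counterexamples come from a H\"older continuous, metrically regular map of the three-dimensional cube onto a cube of arbitrary dimension. As an application, we find the weakest assumption on the base of a variational system that makes the solution map subregular for all calm fields.}

\section{Introduction}

Our starting point is a theorem of Apetrii, Durea and Strugariu \cite[Theorem 3.11]{ADS}, which continues the work in \cite{AM}, \cite{DS} on the solution map
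\begin{equation}\label{S}
S(p):=\{x\in X\mid 0\in F(x,p)+G(x)\}.
\end{equation}
It says that $S$ is metrically subregular if $F$ and $G$ are calm in $x$, the pair $(F,G)$ is locally sum-stable, and $\Phi:=F(\ox,\cdot)$ is metrically regular. The last hypothesis concerns a whole neighborhood of the reference point, whereas the conclusion is an at-point property. By \cite[Example 3.12]{ADS}, subregularity of $\Phi$ would not be enough. We ask what exactly the theorem needs from $\Phi$.

This leads to a property which we call universal subregularity. For a continuous function $f$, it means that the metric subregularity constraint qualification (see, for instance, \cite{GY}) holds for the system $f(x)\in C$ at $\ox$, whatever the set $C\ni f(\ox)$. No uniformity in $C$ is required. The stability of subregularity has been studied in \cite{Gf}, \cite{DGKO}, \cite{GK} for single-valued perturbations, that is, with $C$ fixed and $f$ varying. For set-valued perturbations, the results of \cite{DS}, \cite{NTT}, \cite{CFK} take metric regularity as a hypothesis. Here we are interested in how much of this hypothesis is necessary.

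The answer comes in three parts. First, we prove a uniform boundedness principle: a closed-graph multifunction whose reference value set has empty interior is universally subregular if and only if it becomes metrically regular when its values on the solution set are replaced by the whole space. Secondly, we link the two types of at-point regularity distinguished in \cite{ADS}. In general neither type implies the other, and together they do not imply metric regularity \cite[Example 2.3]{CFK}. Yet a continuous, universally subregular function with values in a space of dimension at least two is either constant near the reference point or hemiregular there. It is even metrically regular, unless its zero set has interior points arbitrarily near $\ox$. We exclude this possibility for planar, semialgebraic and differentiable maps. These results resemble Rad\'o's theorem that a continuous function which is holomorphic off its zero set is holomorphic.

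The third part shows that the exceptional case occurs for maps from $\R^n$ to $\R^m$ for all $n\geq3$ and all $m$. For $m=2$ this can be deduced from Cs\"ornyei's Lipschitz quotient map $\R^3\to\R^2$ which is constant on a plane \cite{Cs}. For $m>n$ no Lipschitz example exists, since the map has to raise dimension. Open maps of the three-dimensional cube onto cubes of higher dimension were discovered by Keldysh \cite{Ke}; see also \cite{Wa}. We construct such maps which are open \emph{at a linear rate} and H\"older continuous. To our knowledge, no continuous metrically regular map from $\R^n$ to $\R^m$ with $m>n$ was known.

The last section returns to variational systems. We replace the regularity hypothesis of \cite[Theorem 3.11]{ADS} by one which is necessary and sufficient, with the best constant, for all closed-graph bases whose reference value set has empty interior. We also show that, when set-valued perturbations are allowed, the radius of subregularity of a continuous map from $\R^n$ to $\R^m$, $m\geq2$, is the reciprocal of its modulus of metric regularity.

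\section{Preliminaries}

The letters $X,Y,P$ stand for nonzero real Banach spaces. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $[u,v]$ for a segment, and $t_+:=\max\{t,0\}$. The distance to the empty set is $+\infty$. For $\Phi:X\rightrightarrows Y$ and $C\subset Y$, we put $\Phi^{-1}(C):=\{x\mid\Phi(x)\cap C\neq\emptyset\}=(\Phi-C)^{-1}(0)$. The local Lipschitz modulus of a function $h$ at $\ox$ is $\lip h(\ox)$.

\subsection{Around-point and at-point regularity}

\begin{df}
Let $\Phi:X\rightrightarrows Y$ and $(\ox,\oy)\in\Gr\Phi$. We consider the following properties, each required for some $L>0$ and for all $(x,y)$ near $(\ox,\oy)$:

(i) metric regularity around $(\ox,\oy)$: $d(x,\Phi^{-1}(y))\leq Ld(y,\Phi(x))$;

(ii) hemiregularity at $(\ox,\oy)$: $d(\ox,\Phi^{-1}(y))\leq L\|y-\oy\|$;

(iii) subregularity at $(\ox,\oy)$: $d(x,\Phi^{-1}(\oy))\leq Ld(\oy,\Phi(x))$;

(iv) calmness at $(\ox,\oy)$: $d(y,\Phi(\ox))\leq L\|x-\ox\|$ whenever $y\in\Phi(x)$.

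The infima of such $L$ are denoted by $\reg\Phi(\ox,\oy)$, $\hemreg\Phi(\ox,\oy)$, $\subreg\Phi(\ox,\oy)$ and $\clm\Phi(\ox,\oy)$. They equal $+\infty$ when the property fails.
\end{df}

In the terminology of \cite{ADS}, (ii) is at-point regularity of type I, while (iii) and (iv) are of type II. We normally take $\oy=0$, and we omit $\oy$ for functions.

We use three standard facts; see \cite[Sections 3E, 3H, 5E]{DR} and \cite[Propositions 2.2, 2.7]{ADS}. First, $\subreg\Phi(\ox,\oy)=\clm\Phi^{-1}(\oy,\ox)$. Secondly, if $f$ is continuous and metrically regular around $\ox$, and $\lip h(\ox)<1/\reg f(\ox)$, then $f+h$ is metrically regular around $\ox$ (Milyutin's theorem). Thirdly, $\reg\Phi(\ox,0)$ is the infimum of those $L>0$ for which there is $r>0$ with
\begin{equation}\label{aubin}
d(x,\Phi^{-1}(y))\leq L\|v-y\|\quad\text{for }x\in B(\ox,r),\ v\in\Phi(x)\cap B(0,r),\ y\in B(0,r).
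\end{equation}

The next lemma is a form of the density theorem going back to \cite{DMO}. We include its short proof.

\begin{lm}\label{density}
Let $\Phi$ have closed graph and let $0\in\Phi(\ox)$. If (\ref{aubin}) holds with $y$ restricted to a dense subset $E$ of $Y$, then $\reg\Phi(\ox,0)\leq L$.
\end{lm}

\begin{pf}
Take $x,v,y$ as in (\ref{aubin}), but with $r':=r/(6L+3)$ in place of $r$. Suppose $\delta:=\|v-y\|>0$ and fix $\theta\in(0,1)$. Put $(x_0,y_0):=(x,v)$, and choose $y_k\in E$ with $\|y_k-y\|\leq2^{-k}\theta\delta$ for $k\geq1$. Choose successively $x_k\in\Phi^{-1}(y_k)$ with
\[
\|x_k-x_{k-1}\|\leq L\|y_k-y_{k-1}\|+2^{-k}\theta\delta.
\]
The right-hand sides add up to at most $(L+2L\theta+\theta)\delta<(6L+2)r'$. Hence all the points stay in the balls of radius $r$, and the choices are possible. The limit of $(x_k)$ lies in $\Phi^{-1}(y)$. Now let $\theta\to0$.
\end{pf}

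\subsection{Local sum-stability and universal subregularity}

The following notion was introduced in \cite{DS}.

\begin{df}
Let $F:X\times P\rightrightarrows Y$ and $G:X\rightrightarrows Y$ satisfy $0\in F(\ox,\op)$ and $0\in G(\ox)$. The pair $(F,G)$ is locally sum-stable at this point if for each $\eps>0$ there is $\delta>0$ with the following property. Whenever $\|x-\ox\|,\|p-\op\|,\|w\|<\delta$ and $w\in F(x,p)+G(x)$, one has
\[
w\in[F(x,p)\cap B(0,\eps)]+[G(x)\cap B(0,\eps)].
\]
For mappings without a parameter, $p$ is omitted.
\end{df}

\begin{df}
Let $\Phi:X\rightrightarrows Y$ and $0\in\Phi(\ox)$. A set $C\subset Y$ containing $0$ is admissible if $\Phi$ and the constant multifunction $-C$ form a locally sum-stable pair. We call $\Phi$ universally subregular at $\ox$ if $\Phi-C$ is subregular at $(\ox,0)$ for every admissible $C$.
\end{df}

For a continuous function vanishing at $\ox$, every set containing $0$ is admissible.

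Throughout, $Z:=\Phi^{-1}(0)$ is the solution set of the mapping under discussion. The \emph{saturation} of $\Phi$ is
\[
\Phi^\sharp(x):=\begin{cases}Y,&\text{if }x\in Z,\\ \Phi(x),&\text{otherwise.}\end{cases}
\]
It has closed graph if $\Phi$ does. For $\Phi^\sharp$, relation (\ref{aubin}) reads
\begin{equation}\label{sat}
d(x,\Phi^{-1}(y)\cup Z)\leq L\|v-y\|\quad\text{for }x\in B(\ox,r),\ v\in\Phi(x)\cap B(0,r),\ y\in B(0,r).
\end{equation}
In particular, $\reg\Phi^\sharp(\ox,0)\leq\reg\Phi(\ox,0)$.

\section{Main results}

We proceed in three steps:
\begin{itemize}
\item we characterize universal subregularity by means of the saturation;
\item we deduce type I regularity and, for several classes of maps, metric regularity;
\item we construct the maps which show that metric regularity does not follow in general.
\end{itemize}

\subsection{A characterization of universal subregularity}

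\begin{thm}\label{char}
Let $\Phi:X\rightrightarrows Y$ and $0\in\Phi(\ox)$, and put $\kappa:=\reg\Phi^\sharp(\ox,0)\in[0,+\infty]$.

(i) For every admissible $C$, one has $\subreg(\Phi-C)(\ox,0)\leq\kappa$.

(ii) If $\Gr\Phi$ is closed and $\inte\Phi(\ox)=\emptyset$, then equality holds for some admissible set $C=\{0\}\cup\{y_k\mid k\geq1\}$ with $y_k\to0$.

Thus, under the assumptions of (ii), $\Phi$ is universally subregular at $\ox$ if and only if $\Phi^\sharp$ is metrically regular around $(\ox,0)$.
\end{thm}

\begin{pf}
(i) Let (\ref{sat}) hold, and let $\delta$ correspond to $\eps:=r$ in the definition of sum-stability. Take $\|x-\ox\|<\min\{r,\delta,L\delta\}$ and $w\in\Phi(x)-C$. If $\|w\|\geq\delta$, then $d(x,\Phi^{-1}(C))\leq\|x-\ox\|\leq L\|w\|$. Otherwise $w=v-y$ with $v\in\Phi(x)\cap B(0,r)$ and $y\in C\cap B(0,r)$. Since $\Phi^{-1}(y)\cup Z\subset\Phi^{-1}(C)$, the same estimate follows from (\ref{sat}).

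(ii) The set $\{0\}$ is admissible. By (i), it gives equality if $\kappa=0$ or if $\Phi$ is not subregular at $(\ox,0)$. So assume that $\kappa>0$ and that, for some $M,a>0$,
\[
d(u,Z)\leq Md(0,\Phi(u))\quad\text{for }u\in B(\ox,2a).
\]
Fix numbers $L_k\in(0,\kappa)$ tending to $\kappa$. Apply Lemma \ref{density} to $\Phi^\sharp$ and the dense set $Y\setminus\Phi(\ox)$. For any $r_k>0$, it provides $x_k\in B(\ox,r_k)$, $v_k\in\Phi(x_k)$ and $y_k\in B(0,r_k)\setminus\Phi(\ox)$ such that
\begin{equation}\label{bad}
\rho_k:=L_k\|v_k-y_k\|<d(x_k,\Phi^{-1}(y_k)\cup Z).
\end{equation}
Note that $0<\rho_k<\|x_k-\ox\|<r_k$. We make these choices successively, taking $r_k\leq\min\{a,1/k\}$ so small that
\begin{equation}\label{small}
2r_k\leq d(\ox,\Phi^{-1}(y_j))\quad\text{and}\quad Mr_k\leq d(x_j,Z)-\rho_j\quad\text{for all }j<k.
\end{equation}
The first bound is positive because the closed set $\Phi^{-1}(y_j)$ does not contain $\ox$. The second is positive by (\ref{bad}).

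Let $C:=\{0\}\cup\{y_k\mid k\geq1\}$. We claim that $D(x_k,\rho_k)$ does not meet $\Phi^{-1}(C)$. A point $u$ of this ball is outside $\Phi^{-1}(y_k)\cup Z$, by (\ref{bad}). It lies in $B(\ox,2r_k)$, so it is outside $\Phi^{-1}(y_j)$ for $j<k$. For $j>k$, relation (\ref{small}) gives
\[
Md(0,\Phi(u))\geq d(u,Z)\geq d(x_k,Z)-\rho_k\geq Mr_j>M\|y_j\|,
\]
so $y_j\notin\Phi(u)$. This proves the claim. Consequently,
\[
d(x_k,\Phi^{-1}(C))\geq L_k\|v_k-y_k\|>0,\qquad v_k-y_k\in\Phi(x_k)-C.
\]
Since $x_k\to\ox$, we get $\subreg(\Phi-C)(\ox,0)\geq\kappa$.

It remains to check that $C$ is admissible. Given $\eps>0$, only finitely many $j$ satisfy $\|y_j\|\geq\eps/2$. The points $(\ox,y_j)$ are outside the closed set $\Gr\Phi$. Hence there is $\delta\in(0,\eps/2)$ such that $w+y_j\notin\Phi(x)$ for these $j$ whenever $\|x-\ox\|,\|w\|<\delta$. For such $x$ and $w$, any decomposition $w=v-y$ with $v\in\Phi(x)$ and $y\in C$ has $\|y\|<\eps/2$ and $\|v\|<\eps$.
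\end{pf}

The assumptions of (ii) hold for every continuous function. The following examples show that the saturation matters and that the condition on the interior cannot be omitted.

\begin{examp}\label{abs}
1. The function $f(x):=|x|$ on $\R$ satisfies (\ref{sat}) at $\ox=0$ with $L=1$. Indeed, for $y<0$ one has $d(x,Z)=|x|\leq|f(x)-y|$, and the case $y\geq0$ is clear. So $f$ is universally subregular at $0$, although it is not hemiregular there.

2. Let $\varphi(x):=|x|(2+\sin(1/x))$, $\varphi(0):=0$ and $\Phi(x):=[\varphi(x),+\infty)$. If $0\in C\subset(-\infty,0]$, then $\Phi-C=\Phi$, which is subregular at $(0,0)$. If $C$ contains a positive number, then $\Phi^{-1}(C)$ is a neighborhood of $0$. Thus $\Phi$ is universally subregular at $0$. But $\varphi$ has nonzero local minimizers arbitrarily near $0$, so $\Phi^\sharp$ is not metrically regular around $(0,0)$.
\end{examp}

\subsection{From type II to type I and around-point regularity}

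The first example depends on the fact that $0$ disconnects the line. In higher dimensions one can go around the origin.

\begin{thm}\label{typeI}
Let $\dim Y\geq2$, and let $f:X\to Y$ be continuous and universally subregular at a zero $\ox$. Put $\kappa:=\reg f^\sharp(\ox,0)$. Then for every $L>\kappa$ there is $r>0$ such that
\begin{equation}\label{off}
d(x,f^{-1}(y))\leq L\|f(x)-y\|\quad\text{for }x\in B(\ox,r)\setminus\inte Z,\ y\in B(0,r).
\end{equation}
In particular:

(i) either $f$ vanishes near $\ox$, or $f$ is hemiregular at $\ox$ with $\hemreg f(\ox)\leq\kappa$;

(ii) $f$ is metrically regular around $\ox$ if and only if $\ox\notin\cl\inte Z$, and then $\reg f(\ox)=\kappa$.
\end{thm}

\begin{pf}
By Theorem \ref{char}, $\kappa$ is finite. Let (\ref{sat}) hold with a constant $L'<L$ and a radius $a$. We first prove the following claim:

\emph{If $[f(x),y]\subset B(0,a)\setminus\{0\}$ and $\|x-\ox\|+L\|f(x)-y\|<a$, then $f(u)=y$ for some $u$ with $\|u-x\|\leq L\|f(x)-y\|$.}

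Apply Ekeland's principle to $\psi:=L\|f(\cdot)-y\|$ on the closed set $A:=f^{-1}([f(x),y])$. We obtain $u\in A$ with
\[
\psi(u)+\|u-x\|\leq\psi(x),\qquad\psi(u)\leq\psi(u')+\|u'-u\|\quad\text{for all }u'\in A.
\]
Thus $u\in B(\ox,a)\setminus Z$. Suppose $f(u)\neq y$, and choose $y'\in[f(u),y]$ with $0<L\|y'-f(u)\|<d(u,Z)$. By (\ref{sat}), there is $u'\in f^{-1}(y')\cup Z$ with $\|u'-u\|<L\|y'-f(u)\|$. This point is too close to $u$ to lie in $Z$. So $u'\in A$ and $\|u'-u\|<\psi(u)-\psi(u')$, a contradiction. The claim follows.

Choose $r>0$ such that $\|f(x)\|$, $\|y\|$ and $\|x-\ox\|+L\|f(x)-y\|$ are smaller than $a$ on $B(\ox,r)\times B(0,r)$. Take such a pair $(x,y)$ with $x\notin Z$. If $y=0$, then (\ref{off}) follows from (\ref{sat}). If $0\notin[f(x),y]$, it follows from the claim. In the remaining case, $f(x)$ and $y$ are nonzero points of a line through $0$. Take $y'$ near $y$ and off this line. Two applications of the claim give
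\[
d(x,f^{-1}(y))\leq L\|f(x)-y'\|+L\|y'-y\|,
\]
and we let $y'\to y$. By continuity in $x$, the inequality extends to the points of $\bd Z\cap B(\ox,r)$.

For (i), put $x=\ox$ in (\ref{off}). For (ii), use (\ref{off}), the inequality $\kappa\leq\reg f(\ox)$, and the fact that a metrically regular map is open near $\ox$.
\end{pf}

The only obstacle to metric regularity is therefore the interior of $Z$. We remove it in three situations. The first one adapts the lifting of curves by which Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJLPS} proved that continuous co-Lipschitz maps of the plane have discrete level sets.

\begin{thm}\label{rado}
Let $m\geq2$, and let $f:\R^n\to\R^m$ be continuous and universally subregular at a zero $\ox\notin\inte Z$. Suppose that one of the following holds:

(i) $n\leq2$;

(ii) $f$ is semialgebraic;

(iii) $f$ is differentiable at every point near $\ox$.

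Then $f$ is metrically regular around $\ox$. In case (i), necessarily $n=2$ and $\ox$ is an isolated zero.
\end{thm}

\begin{pf}
We use Euclidean norms and take $L,r$ as in (\ref{off}). Fix distinct unit vectors $e_1,e_2,e_3\in\R^m$ and pairwise disjoint open semialgebraic cones $V_i\ni e_i$ not containing $0$. The open sets $\Omega_i:=f^{-1}(V_i)$ are disjoint from each other and from $Z$. By (\ref{off}), each point of $\bd Z\cap B(\ox,r)$ lies in the closure of all three.

(i) Let $n=2$ and fix $\rho\in(0,r)$ with $L\rho<r/2$. Take $z\in\bd Z\cap B(\ox,r/2)$ and $i\in\{1,2,3\}$. For each $N$, relation (\ref{off}) gives points $x_0=z,x_1,\dots,x_N$ with $f(x_j)=j\rho e_i/N$ and $\|x_j-x_{j-1}\|\leq L\rho/N$. Applying the Arzel\`a--Ascoli theorem to the polygonal lines through them, we get a path $\gamma_{z,i}$ with
\[
\gamma_{z,i}(0)=z,\qquad f(\gamma_{z,i}(t))=te_i\quad\text{for }t\in[0,\rho].
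\]

Suppose that there are infinitely many such points $z$. Along a sequence of distinct ones, the endpoints $\gamma_{z,i}(\rho)$ converge, for each $i$, to a point of $f^{-1}(\rho e_i)$. Let $\Omega_i'$ be the component of $\Omega_i$ containing this point. Then there are distinct $z_1,z_2,z_3\in Z$ for which all nine sets $\Omega_i'\cup\{z_j\}$ are path connected. For each $i$, join $z_1$ to $z_2$ by an arc through $\Omega_i'$, and run a second arc from $z_3$ through $\Omega_i'$ until it first meets the first one. We obtain three tripods with the same ends and no other common points. They embed the graph $K_{3,3}$ in the plane, which is impossible.

Hence some punctured disc centered at $\ox$ misses $\bd Z$. It is connected and not contained in $Z$, so it misses $Z$. Thus $\ox$ is an isolated zero, and Theorem \ref{typeI} (ii) applies. The case $n=1$ cannot occur, because adding a dummy variable would give a planar map satisfying the assumptions at a nonisolated zero.

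For (ii) and (iii), suppose that $\ox\in\cl\inte Z$. By Theorem \ref{typeI}, it suffices to reach a contradiction.

(ii) The semialgebraic set $\bd Z$ disconnects $B:=B(\ox,r)$, so $\bd Z\cap B$ has dimension $n-1$. Triangulate $\cl B$ so that $B$, $\bd Z\cap B$ and the sets $\Omega_i\cap B$ are unions of open simplices \cite[Theorem 9.2.1]{BCR}. An open $(n-1)$-simplex in $\bd Z\cap B$, together with its two adjacent open $n$-simplices, is an open set. Each of the three disjoint sets $\Omega_i$ meets this set, so each contains one of the two $n$-simplices. This is a contradiction.

(iii) Take $a\in\inte Z$ near $\ox$, and let $z$ be a point of $\bd Z$ nearest to $a$. Since $\ox\in\bd Z$, the point $z$ is also near $\ox$. As $f$ vanishes on $D(a,\|z-a\|)$, we have $f'(z)=0$. But for small $t>0$, relation (\ref{off}) gives $u_t$ with $f(u_t)=te_1$ and $\|u_t-z\|\leq Lt$, a contradiction.
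\end{pf}

\subsection{Metrically regular maps which raise dimension}

Fix $m\geq1$, and put $Q:=[0,1]^3$, $I:=[-1,1]$ and $K:=I^m$. The domains $Q$ and $Q\times I^d$ carry the $\ell^1$-norm $|\cdot|$. Values in $\R^m$ are measured in the maximum norm $\|\cdot\|$.

\begin{thm}\label{raise}
There is a H\"older continuous map $f:Q\to K$ which vanishes on $\bd Q$ and satisfies
\begin{equation}\label{global}
d(x,f^{-1}(y))\leq2\|f(x)-y\|\quad\text{for all }x\in Q,\ y\in K.
\end{equation}
\end{thm}

The proof alternates between two operations. The first turns a map which is regular at scale $\eps$ into an exactly regular map with $m$ additional variables. The second eliminates these variables and leaves a map which is regular at a much smaller scale. Together they increase the regularity constant very little.

The \emph{horizontal} and \emph{vertical} lengths of a path in $Q\times I^d$ are the lengths of its projections on $Q$ and $I^d$. Lipschitz constants are taken to be at least $1$, and $c$ denotes various constants depending only on $m$.

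\begin{df}
Let $0\leq d\leq m$, $1\leq L\leq2$ and $0\leq\beta<\eps\leq1$. A map $R:Q\times I^d\to K$ is $(\eps,L,\beta)$-steerable if, whenever $z\in K$ and $\|R(p)-z\|\leq2\eps$, there is a path starting at $p$ such that:

(i) its horizontal length is at most $L\eps-\beta$, and its vertical length is at most $4m$;

(ii) $\|R-z\|\leq3\eps-\beta$ along the path, and $\|R-z\|\leq\eps-\beta$ at its end.
\end{df}

\begin{lm}\label{add}
Let $1/\eps$ be a positive integer, and let $g:Q\to K$ be $\Lambda$-Lipschitz and $(\eps,L,0)$-steerable. Then there is a $c\Lambda$-Lipschitz map $R:Q\times K\to K$ with the following properties:

(a) $R(x,g(x))=g(x)$ and $\|R(x,s)-g(x)\|\leq14\eps$ for all $x,s$;

(b) if $y'\in K$ and $\|y'-R(p)\|\leq\eps$, then there is a path from $p$, of horizontal length at most $L\|y'-R(p)\|$ and vertical length at most $3m$, along which $R$ stays in $[R(p),y']$ and at whose end $R=y'$.
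\end{lm}

\begin{pf}
\emph{Step 1: an auxiliary function.} For $z$ in the grid $E:=K\cap\eps\mathbb{Z}^m$, put
\[
A_z:=\{x\in Q\mid\|g(x)-z\|\leq\eps\}.
\]
Some $A_z$ is nonempty. By steerability, $A_z\neq\emptyset$ implies $A_{z'}\neq\emptyset$ when $\|z-z'\|\leq\eps$. So all these sets are nonempty. Consider the continuous weight
\[
\omega_z(x):=L^{-1}+20\Lambda\min\{1,\eps^{-1}(\|g(x)-z\|-3\eps)_+\}.
\]
Let $\rho_z(x)$ be the least integral of $\omega_z$, with respect to arc length, over paths in $Q$ from $x$ to $A_z$. The minimum is attained, by the Arzel\`a--Ascoli theorem and lower semicontinuity of the weighted length. The function $\rho_z$ is $21\Lambda$-Lipschitz and vanishes on $A_z$. Along a minimizing path it decreases by at least $1/L$ per unit length. Moreover,
\begin{equation}\label{rho}
\rho_z(x)\leq\eps\ \text{ if }\|g(x)-z\|\leq2\eps,\qquad\rho_z(x)>10\eps\ \text{ if }\|g(x)-z\|\geq4\eps.
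\end{equation}
The first estimate follows from steerability. For the second, note that $\|g-z\|$ has to cross $[3\eps,4\eps]$, at speed at most $\Lambda$. So the second term of $\omega_z$ contributes at least $20\int_0^\eps(t/\eps)\,dt=10\eps$. Define
\[
W(x,y):=\min_{z\in E}\{\|y-z\|+\rho_z(x)\},\qquad x\in Q,\ y\in\R^m.
\]
This function is $21\Lambda$-Lipschitz in $x$ and $1$-Lipschitz in $y$.

\emph{Step 2: descent.} Let $y\in K$, $W(x,y)\leq10\eps$ and $0\leq t\leq\eps$. We show that there is a path from $x$, of length at most $Lt$, along which $W(\cdot,y)\leq10\eps$ and at whose end $W(\cdot,y)\leq10\eps-t$.

Write $\psi_z:=\|y-z\|+\rho_z$, and take $z$ with $\psi_z(x)=W(x,y)$. Follow a minimizing path towards $A_z$, and stop as soon as $\psi_z\leq10\eps-t$. If we arrive at $x_1\in A_z$ without this happening, then $\|y-z\|>9\eps$. In that case, move by $\eps$ towards $y_i$ each coordinate $z_i$ with $|y_i-z_i|\geq\eps$. This gives $z'\in E$ with
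\[
\|z'-z\|=\eps,\qquad\|y-z'\|=\|y-z\|-\eps\leq9\eps.
\]
By (\ref{rho}), $\psi_{z'}(x_1)\leq\psi_z(x_1)$. Continue along a minimizing path towards $A_{z'}$ until $\psi_{z'}\leq10\eps-t$, which happens at the latest on reaching $A_{z'}$. Throughout, the function in use bounds $W(\cdot,y)$ from above and decreases at rate at least $1/L$. It starts at a value at most $10\eps$ and does not increase at the switch. So the total length is at most $Lt$.

\emph{Step 3: a retraction onto $\{y\mid W(x,y)\leq10\eps\}$.} For $x\in Q$ and $\|v\|=1$, put $h(t):=W(x,g(x)+tv)$ for $t\geq0$. Using a grid point nearest to $g(x)$, we see that $h(t)\leq t+\eps/2$.

Suppose $h(t)\leq10\eps$, and let $z$ attain the minimum defining $h(t)$. By (\ref{rho}), $\|g(x)-z\|<4\eps$. Thus the convex function $\chi(\tau):=\|g(x)+\tau v-z\|$ satisfies $\chi(0)<4\eps$ and $\chi(\tau)>\tau-4\eps$. It follows that $t<14\eps$ and that $\chi(9\eps)-\chi(0)>\eps$. By convexity, the slopes of $\chi$ on $[9\eps,+\infty)$ are at least $1/9$. Hence
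\begin{equation}\label{slope}
h(\tau)\leq h(t)-(t-\tau)/9\quad\text{if }9\eps\leq\tau\leq t\text{ and }h(t)\leq10\eps.
\end{equation}
Therefore $\{t\geq0\mid h(t)\leq10\eps\}=[0,T]$ for some $T=T(x,v)\in(9\eps,14\eps)$, and $h(T)=10\eps$.

The functions $h$ associated with two pairs $(x,v)$ and $(x',v')$ differ on $[0,14\eps]$ by at most $22\Lambda|x-x'|+14\eps\|v-v'\|$. Applying (\ref{slope}) to the one with the larger $T$ gives
\begin{equation}\label{T}
|T(x,v)-T(x',v')|\leq9\,(22\Lambda|x-x'|+14\eps\|v-v'\|).
\end{equation}
Define $R(x,g(x)):=g(x)$ and, for $s\in K\setminus\{g(x)\}$,
\[
R(x,s):=g(x)+\min\{\|s-g(x)\|,T(x,v)\}\,v,\qquad v:=\frac{s-g(x)}{\|s-g(x)\|}.
\]
Then $R(x,s)\in[g(x),s]\subset K$, and (a) holds. Where $\|s-g(x)\|<9\eps$, we have $R(x,s)=s$. Where $\|s-g(x)\|>8\eps$, the vector $v$ is a locally $c\Lambda/\eps$-Lipschitz function of $(x,s)$. There $R$ is locally $c\Lambda$-Lipschitz, by (\ref{T}) and the bound $T<14\eps$. Since $Q\times K$ is convex, $R$ is $c\Lambda$-Lipschitz.

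\emph{Step 4: proof of (b).} Let $p=(x,s)$, $y:=R(p)$ and $t:=\|y'-y\|$. Note that $W(x,y)\leq10\eps$, and that $R$ equals its second argument wherever $W\leq10\eps$. First move $s$ along the segment to $y$; this does not change $R$. Next move $x$ along the path of Step 2, keeping the second argument equal to $y$. Finally move the second argument along $[y,y']$. During the last two moves $W\leq10\eps$, so $R$ takes the required values. The horizontal length is at most $Lt$, and the vertical length is at most $2m+m\eps\leq3m$.
\end{pf}

The next lemma is where three dimensions are needed. It rests on the fact that the median of three numbers does not change when two of them are equal and the third one varies. The median function used below sweeps the cube between a lattice graph and its dual. Gaining a coordinate by passing between dual skeleta is an idea from the topological theory of dimension-raising maps; cf.\ \cite{Ch}. The median has the further property that its level sets contain full lines in all coordinate directions, so that almost no $\ell^1$-length is lost.

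\begin{lm}\label{remove}
Let $R:Q\times K\to K$ be $\Lambda$-Lipschitz and have property (b) of Lemma \ref{add} for some $\eps\leq1$ and $L\geq1$. Let $0<\eps'\leq\eps/2$ and $L':=L+3\eps'\leq2$. Then there is $\mu:Q\to K$, vanishing on $\bd Q$, such that $x\mapsto R(x,\mu(x))$ is $(\eps',L',0)$-steerable and $c(\Lambda/\eps')^c$-Lipschitz.
\end{lm}

\begin{pf}
Put $\beta:=(\eps')^2$ and $\theta:=\beta/(m+1)$. Let $z\in K$ and $\|R(p)-z\|\leq2\eps'$. Apply (b) to the point $y'\in[R(p),z]$ at distance $\min\{\|R(p)-z\|,\eps'+\beta\}$ from $R(p)$. We have $\|y'-z\|\leq\eps'-\beta$ and $L(\eps'+\beta)\leq L'\eps'-\beta$. So $R$ is $(\eps',L',\beta)$-steerable, with paths of vertical length at most $3m$.

For $d=m,m-1,\dots,0$, we now construct maps $R_d:Q\times I^d\to K$ which are $(\eps',L',d\theta)$-steerable and $\Lambda_d$-Lipschitz.

\emph{Step 1: the boundary condition.} Let $w:=\theta/(3\Lambda)$ and $\lambda(x):=\min\{1,d(x,\bd Q)/w\}$. Set
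\[
R_m(x,s):=R(x,\lambda(x)s),\qquad\Lambda_m:=\Lambda(1+m/w)\leq c\Lambda^2/\theta.
\]
Let $\Pi$ be the coordinatewise projection of $Q$ onto $[w,1-w]^3$. It is $1$-Lipschitz, it moves points by at most $3w$, and $\lambda\circ\Pi=1$.

Suppose $\|R_m(x,s)-z\|\leq2\eps'$. Put $s_0:=\lambda(x)s$, and let $(\xi,\eta)$ be a steering path for $R$ from $(x,s_0)$. We first go from $(x,s)$ to $(\Pi x,s_0)$. If $\lambda(x)>0$, use the points $(u,s_0/\lambda(u))$ with $u\in[x,\Pi x]$, noting that $\lambda$ is nondecreasing along this segment. If $\lambda(x)=0$, move $s$ to $0$ and then $x$ to $\Pi x$. This part has horizontal length at most $3w\leq\theta$ and vertical length at most $m$, and on it $R_m$ stays within $\theta$ of $R(x,s_0)$. Then we follow $(\Pi\circ\xi,\eta)$, along which $R_m$ differs from $R(\xi,\eta)$ by at most $3w\Lambda=\theta$. Thus $R_m$ is $(\eps',L',m\theta)$-steerable.

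\emph{Step 2: the median function.} For a positive integer $N$, define
\[
\phi_N(x):=\operatorname{median}(\cos\pi Nx_1,\cos\pi Nx_2,\cos\pi Nx_3).
\]
This function is $\pi N$-Lipschitz. Divide $Q$ into $N^3$ closed cubic cells, each of diameter $3/N$. On a cell $\sigma$, each of the three cosines is a monotone bijection from an edge onto $I$. For $t\in I$, let $\nu(\sigma,t)$ be the point of $\sigma$ where all three equal $t$. The following moves are available.

(M1) Any $x\in\sigma$ is joined to $\nu(\sigma,\phi_N(x))$ by a segment on which $\phi_N$ is constant. Indeed, one cosine stays fixed and the other two approach it from opposite sides.

(M2) The points $\nu(\sigma,t)$ and $\nu(\sigma',t)$ are joined by a path of length $|\nu(\sigma,t)-\nu(\sigma',t)|$ on which $\phi_N=t$. Indeed, if we change one coordinate at a time, two of the cosines always equal $t$.

(M3) The points $\nu(\sigma,t)$ and $\nu(\sigma,t')$ are joined by a segment in $\sigma$ on which $\phi_N$ stays between $t$ and $t'$.

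\emph{Step 3: elimination of one variable.} Given $R_d$ with $d\geq1$, put
\[
\ell:=4m+2,\qquad k:=\lceil2\ell\Lambda_d/\theta\rceil,\qquad N:=\lceil12k/\theta\rceil,
\]
and define
\[
R_{d-1}(x,s):=R_d(x,s,\phi_N(x)),\qquad(x,s)\in Q\times I^{d-1}.
\]
We may take $\Lambda_{d-1}:=\Lambda_d(1+\pi N)\leq c\Lambda_d^2/\theta^2$.

Suppose $\|R_{d-1}(x,s)-z\|\leq2\eps'$, and take a steering path for $R_d$ from $(x,s,\phi_N(x))$. Its total length is at most $\ell$. Divide it into $k$ pieces of length at most $\ell/k$ by points $p^j=(x^j,s^j,t^j)$, $0\leq j\leq k$. Choose cells $\sigma^j\ni x^j$.

We build a path in $Q\times I^{d-1}$ from $(x,s)$. First go from $x$ to $\nu(\sigma^0,t^0)$ by (M1). Then, for $j=0,\dots,k-1$, go from $\nu(\sigma^j,t^j)$ to $\nu(\sigma^{j+1},t^j)$ by (M2), continue to $\nu(\sigma^{j+1},t^{j+1})$ by (M3), and move the second component along $[s^j,s^{j+1}]$. The vertical length has not increased. The horizontal length is at most
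\[
\frac3N+\sum_{j=0}^{k-1}\Big(|x^{j+1}-x^j|+\frac9N\Big),
\]
so it has increased by at most $12k/N\leq\theta$.

Let $(u,s')$ be a point visited during stage $j$. Each $u_i$ is within $1/N$ of $[x_i^j,x_i^{j+1}]$, while $s'\in[s^j,s^{j+1}]$ and $\phi_N(u)\in[t^j,t^{j+1}]$. Hence
\[
|(u,s',\phi_N(u))-p^j|\leq\ell/k+3/N\leq\theta/\Lambda_d.
\]
The same bound holds with $p^0$ during the initial move, and with $p^k$ at the endpoint. So along the new path $R_{d-1}$ stays within $\theta$ of values taken by $R_d$ on the old one, and the final values differ by at most $\theta$. Thus $R_{d-1}$ is $(\eps',L',(d-1)\theta)$-steerable.

After $m$ eliminations, we have $R_0(x)=R(x,\mu(x))$, where $\mu=\lambda\cdot(\phi_{N_1},\dots,\phi_{N_m})$ for the integers chosen along the way. The recursion for $\Lambda_d$ gives $\Lambda_0\leq c(\Lambda/\eps')^c$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{raise}]
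There is an integer $a\geq2$, depending only on $m$, with the following property. If $\eps'\leq1/2$ and $\Lambda\leq1/\eps'$, then Lemma \ref{remove}, alone or preceded by Lemma \ref{add}, turns a $\Lambda$-Lipschitz map into a $(1/\eps')^a$-Lipschitz one. Put
\[
\eps_1:=1/8,\qquad\eps_{k+1}:=\eps_k^a,\qquad L_k:=1+3(\eps_1+\dots+\eps_k)<2.
\]
We construct maps $g_k:Q\to K$ which vanish on $\bd Q$, are $(\eps_k,L_k,0)$-steerable, and are $1/\eps_{k+1}$-Lipschitz. The map $R(x,s):=s$ has property (b) with $\eps=L=1$, so Lemma \ref{remove} with $\eps'=\eps_1$ gives $g_1$. Given $g_k$, apply Lemma \ref{add} and then Lemma \ref{remove} with $\eps'=\eps_{k+1}$ to obtain $g_{k+1}$. By (a), this map vanishes on $\bd Q$, and $\|g_{k+1}-g_k\|\leq14\eps_k$ on $Q$. Hence $(g_k)$ converges uniformly to a map $f:Q\to K$, which vanishes on $\bd Q$ and satisfies $\|f-g_k\|\leq28\eps_k$.

If $0<|x-u|\leq\eps_1\eps_2$, choose $k$ with $\eps_{k+1}\eps_{k+2}<|x-u|\leq\eps_k\eps_{k+1}$. Then
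\[
\|f(x)-f(u)\|\leq56\eps_k+|x-u|/\eps_{k+1}\leq57\eps_k\leq57|x-u|^{1/(a+a^2)}.
\]
Being also bounded, $f$ is H\"older continuous.

Finally, fix $x\in Q$ and $y\in K$. Divide $[g_k(x),y]$ into $q:=\lceil\|g_k(x)-y\|/\eps_k\rceil$ equal parts by points $z^0=g_k(x),\dots,z^q=y$. Put $x^0:=x$. If $\|g_k(x^j)-z^j\|\leq\eps_k$, then $\|g_k(x^j)-z^{j+1}\|\leq2\eps_k$. So steerability gives $x^{j+1}$ with $|x^{j+1}-x^j|\leq2\eps_k$ and $\|g_k(x^{j+1})-z^{j+1}\|\leq\eps_k$. The last point $u_k:=x^q$ satisfies
\[
|u_k-x|\leq2\|g_k(x)-y\|+2\eps_k,\qquad\|f(u_k)-y\|\leq29\eps_k.
\]
Any cluster point $u$ of $(u_k)$ has $f(u)=y$ and $|u-x|\leq2\|f(x)-y\|$.
\end{pf}

Comparison of Hausdorff dimensions shows that the H\"older exponent cannot exceed $3/m$. The exponent obtained above is much smaller, and we have not tried to optimize it.

We can now settle all dimensions.

\begin{thm}\label{dims}
Let $n,m\geq1$. Consider the continuous maps $f:\R^n\to\R^m$ which are universally subregular at a zero $\ox$ and do not vanish identically near $\ox$.

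(i) All these maps are hemiregular at $\ox$ if and only if $m\geq2$.

(ii) All these maps are metrically regular around $\ox$ if and only if $m\geq2$ and $n\leq2$.

Moreover, for $m>n$, there is a continuous map from $\R^n$ to $\R^m$ which is metrically regular around some point if and only if $n\geq3$.
\end{thm}

\begin{pf}
The sufficiency in (i) and (ii) is contained in Theorems \ref{typeI} and \ref{rado}. For $m=1$, the function $|x_1|$ is a counterexample to both, as in Example \ref{abs}.

For $n=3$, extend the map of Theorem \ref{raise} by $0$ outside $Q$, and take $\ox\in\bd Q$. By (\ref{global}), relation (\ref{sat}) holds with $L=2$, and $f$ does not vanish identically near $\ox$. So $f$ is universally subregular at $\ox$. It is not metrically regular around $\ox$, since $\ox\in\cl\inte Z$. On the other hand, it is metrically regular around every point of $\inte Q$ close to $\ox$. For $n>3$, add dummy variables.

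It remains to exclude a continuous metrically regular map $f$ when $n\leq2$ and $m>n$. Such a map is metrically regular around every point $x$ of some open ball $U$. By Theorem \ref{char} (i), Theorem \ref{rado} applies to $f-f(x)$. So $n=2$, and each $x\in U$ is isolated in its level set. The sets
\[
\{x\in U\mid f(u)\neq f(x)\text{ for all }u\in U\text{ with }0<\|u-x\|<1/k\},\qquad k\geq1,
\]
therefore cover $U$. They are closed in $U$, because $f$ is continuous and open on $U$. By Baire's theorem, $f$ is injective on a small open disc, and hence maps it homeomorphically onto an open subset of $\R^m$. Invariance of domain gives $m=2$, a contradiction.
\end{pf}

\section{Applications to variational systems}

We return to the solution map (\ref{S}). Fix $\Phi:P\rightrightarrows Y$ with $0\in\Phi(\op)$. By a \emph{system with base $\Phi$} we mean a Banach space $X$, a point $\ox\in X$ and multifunctions $F:X\times P\rightrightarrows Y$, $G:X\rightrightarrows Y$, with $F(\ox,\cdot)=\Phi$ and $0\in G(\ox)$, such that:

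\medskip
(A1) $(F,G)$ is locally sum-stable;

(A2) for some $a>0$, one has $d(v,F(\ox,p))\leq a\|x-\ox\|$ for all $(x,p,v)\in\Gr F$ near $(\ox,\op,0)$;

(A3) $G$ is calm at $(\ox,0)$.
\medskip

\noindent The infimum of the constants in (A2) is denoted by $\widehat{\clm}_xF((\ox,\op),0)$. After a translation of the values, these are the hypotheses of \cite[Theorem 3.11]{ADS} without the metric regularity of $\Phi$. That theorem gives estimate (\ref{est}) below with $\reg\Phi$ in place of $\reg\Phi^\sharp$.

\begin{thm}\label{systems}
(i) If $\Phi^\sharp$ is metrically regular around $(\op,0)$, then every system with base $\Phi$ satisfies
\begin{equation}\label{est}
\subreg S(\op,\ox)\leq\reg\Phi^\sharp(\op,0)\cdot\big[\widehat{\clm}_xF((\ox,\op),0)+\clm G(\ox,0)\big].
\end{equation}

(ii) Suppose that $\Gr\Phi$ is closed and $\inte\Phi(\op)=\emptyset$. Then there is a system with base $\Phi$ for which the bracket in (\ref{est}) is at most $1$ and $\subreg S(\op,\ox)=\reg\Phi^\sharp(\op,0)$. In particular, $S$ is subregular at $(\op,\ox)$ for every system with base $\Phi$ if and only if $\Phi^\sharp$ is metrically regular around $(\op,0)$.
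\end{thm}

\begin{pf}
(i) Choose $L,a,b$ larger than the three moduli on the right of (\ref{est}), in that order. Let $x\in S(p)$, with $x\neq\ox$ and $(x,p)$ near $(\ox,\op)$. By (A1), there is $v\in F(x,p)\cap(-G(x))$, and $\|v\|$ is as small as we wish if the neighborhood is small enough. By (A2) and (A3), there are $v'\in\Phi(p)$ and $y\in-G(\ox)$ with
\[
\|v'-v\|\leq a\|x-\ox\|,\qquad\|y-v\|\leq b\|x-\ox\|.
\]
The set $S^{-1}(\ox)=\Phi^{-1}(-G(\ox))$ contains $\Phi^{-1}(y)\cup Z$. So (\ref{sat}) gives
\[
d(p,S^{-1}(\ox))\leq L\|v'-y\|\leq L(a+b)\|x-\ox\|.
\]
Thus $\subreg S(\op,\ox)=\clm S^{-1}(\ox,\op)\leq L(a+b)$.

(ii) Let $C$ be the set given by Theorem \ref{char} (ii). Take $X:=Y$, $\ox:=0$, $F(x,p):=\Phi(p)$ and $G(x):=x-C$. Condition (A1) follows by applying the admissibility of $C$ to $w-x$. The modulus in (A2) is $0$, and that in (A3) is at most $1$. Finally, $S(p)=C-\Phi(p)$, so $\subreg S(\op,0)=\subreg(\Phi-C)(\op,0)=\reg\Phi^\sharp(\op,0)$.
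\end{pf}

By Theorem \ref{rado}, the hypothesis of \cite{ADS} is therefore necessary for continuous planar, semialgebraic or differentiable bases from $\R^n$ to $\R^m$, $m\geq2$, which are not constant near $\op$. By Theorem \ref{dims}, it is not necessary for continuous bases once there are three parameters, however many equations there are.

The companion result \cite[Theorem 3.16]{ADS} derives the calmness of $S$ from the metric regularity of the field $G$. Our last theorem shows that this hypothesis is necessary for continuous single-valued fields $G=f$ when $\dim Y\geq2$, with no restriction on $X$. It suffices to test the mappings $F(x,p)=h(x)-C-p$. For these, $S=(f+h-C)^{-1}$, so the calmness of $S$ is the subregularity of $f+h-C$.

\begin{thm}\label{radius}
Let $\dim Y\geq2$, and let $f:X\to Y$ be continuous with $f(\ox)=0$. Let $h:X\to Y$ range over the Lipschitz functions vanishing at $\ox$, and $C$ over the compact subsets of $Y$ containing $0$. The following are equivalent:

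(i) $f$ is metrically regular around $\ox$;

(ii) $f+h-C$ is subregular at $(\ox,0)$ for every $C$ and every $h$ with $\lip h(\ox)=0$.

If $X$ and $Y$ are finite dimensional, then
\[
\inf\{\lip h(\ox)\mid f+h-C\text{ is not subregular at }(\ox,0)\text{ for some }C\}=\frac1{\reg f(\ox)}.
\]
\end{thm}

\begin{pf}
If $\lip h(\ox)<1/\reg f(\ox)$, then $f+h$ is metrically regular by Milyutin's theorem, and hence universally subregular. This proves that (i) implies (ii), and that the infimum is at least $1/\reg f(\ox)$.

Assume (ii). Taking $h=0$ and using Theorem \ref{char}, we see that $f$ is universally subregular at $\ox$. If (i) fails, then $\ox\in\cl\inte Z$ by Theorem \ref{typeI}. Choose balls $B(a_k,\rho_k)\subset Z$ such that the numbers $t_k:=\|a_k-\ox\|$ satisfy $t_{k+1}<t_k/4$ and $0<\rho_k\leq t_k/2$. These balls are disjoint. Fix a unit vector $e\in Y$ and put
\[
h(x):=\Big(\sup_{k\geq1}k^{-1}(\rho_k-\|x-a_k\|)_+\Big)e.
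\]
This function is $1$-Lipschitz on $X$ and $1/k$-Lipschitz on $B(\ox,t_k/2)$, so $\lip h(\ox)=0$. But $f+h$ has no zero in $B(a_k,\rho_k)$, while $\|(f+h)(a_k)\|=\rho_k/k$. This contradicts (ii) with $C=\{0\}$.

In finite dimensions, $1/\reg f(\ox)$ is the infimum of $\|A\|$ over the linear maps $A$ for which $f+A(\cdot-\ox)$ is not metrically regular around $\ox$ \cite[Theorem 1.5]{DLR}. Applying the equivalence just proved to these maps gives the remaining inequality.
\end{pf}

This differs from the radius theorems of \cite{DGKO}, \cite{GK}, where only the function is perturbed. The inclusion of $\R$ into $\R^2$ stays subregular under every single-valued perturbation of Lipschitz modulus smaller than $1$, but its radius in Theorem \ref{radius} is $0$. The assumption $\dim Y\geq2$ is needed, since the function $|x|$ of Example \ref{abs} satisfies (ii) and not (i).

\begin{thebibliography}{99}

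\bibitem{ADS} M. Apetrii, M. Durea, R. Strugariu, \emph{On subregularity properties of set-valued mappings. Applications to solid vector optimization}, arXiv:1201.4962 (2012).

\bibitem{AM} F. J. Arag\'on Artacho, B. S. Mordukhovich, \emph{Metric regularity and Lipschitzian stability of parametric variational systems}, Nonlinear Anal. 72 (2010), 1149--1170.

\bibitem{BJLPS} S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, \emph{Affine approximation of Lipschitz functions and nonlinear quotients}, Geom. Funct. Anal. 9 (1999), 1092--1127.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Ch} A. V. Chernavskii, \emph{A generalization of L. V. Keldysh's construction of a monotone mapping of a cube onto a cube of higher dimension}, Russian Math. Surveys 40 (1985), no. 4.

\bibitem{CFK} R. Cibulka, M. Fabian, A. Y. Kruger, \emph{On semiregularity of mappings}, J. Math. Anal. Appl. 473 (2019), 811--836.

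\bibitem{Cs} M. Cs\"ornyei, \emph{Can one squash a space into the plane without squashing?}, Geom. Funct. Anal. 11 (2001), 933--952.

\bibitem{DMO} A. V. Dmitruk, A. A. Milyutin, N. P. Osmolovskii, \emph{Lyusternik's theorem and the theory of extrema}, Russian Math. Surveys 35 (1980), no. 6, 11--51.

\bibitem{DGKO} A. L. Dontchev, H. Gfrerer, A. Y. Kruger, J. V. Outrata, \emph{The radius of metric subregularity}, Set-Valued Var. Anal. 28 (2020), 451--473.

\bibitem{DLR} A. L. Dontchev, A. S. Lewis, R. T. Rockafellar, \emph{The radius of metric regularity}, Trans. Amer. Math. Soc. 355 (2003), 493--517.

\bibitem{DR} A. L. Dontchev, R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, Springer, 2009.

\bibitem{DS} M. Durea, R. Strugariu, \emph{Openness stability and implicit multifunction theorems: applications to variational systems}, Nonlinear Anal. 75 (2012), 1246--1259.

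\bibitem{Gf} H. Gfrerer, \emph{First order and second order characterizations of metric subregularity and calmness of constraint set mappings}, SIAM J. Optim. 21 (2011), 1439--1474.

\bibitem{GK} H. Gfrerer, A. Y. Kruger, \emph{Radius theorems for subregularity in infinite dimensions}, Comput. Optim. Appl. 86 (2023), 1117--1158.

\bibitem{GY} H. Gfrerer, J. J. Ye, \emph{New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis}, SIAM J. Optim. 27 (2017), 842--865.

\bibitem{Ke} L. V. Keldysh, \emph{Transformation of a monotone irreducible mapping into a monotone-open one, and monotone-open mappings of the cube which raise the dimension}, Mat. Sb. 43(85) (1957), 187--226.

\bibitem{NTT} H. V. Ngai, N. H. Tron, M. Th\'era, \emph{Metric regularity of the sum of multifunctions and applications}, J. Optim. Theory Appl. 160 (2014), 355--390.

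\bibitem{Wa} J. J. Walsh, \emph{Monotone and open mappings on manifolds. I}, Trans. Amer. Math. Soc. 209 (1975), 419--432.

\end{thebibliography}

\end{document}
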